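\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A Short Proof of the Rate-Distortion Bounds on Bayes Risk in Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nokleby, Beirami, and Calderbank bounded the $L_p$ rate-distortion function of a Bayes classifier from below by the differential entropy of its posterior, and from above by its interpolation dimension. We derive both bounds from Gibbs' inequality, with the stated constants, for every $p\geq1$ and any number of classes. No maximum-entropy problem is solved, and the assumption of an onto interpolation set is not needed. The lower bound takes one substitution. The upper bound compares volumes of simplices. It covers three or more classes, where the original calculation does not reach the stated constant, and it improves the bound at large distortion. We also show that the sufficiency hypothesis of the upper bound cannot be replaced by mere recoverability of the posterior.
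\end{abstract}

\section{Introduction}

A classifier trained on labeled samples knows no more about the data distribution than the samples reveal. When that distribution is drawn from a prior, rate-distortion theory makes this limit quantitative: the posterior over the $M$ labels is a random source, and the training set must carry enough information to describe it to the desired accuracy. Nokleby, Beirami, and Calderbank \cite{nbc} developed this view for the $L_p$ loss, and similar analyses have since been given for the minimum excess risk \cite{hafez} and for realizable models \cite{nb}. The main theorem of \cite{nbc}, Theorem 2 there, bounds the rate-distortion function of the posterior on both sides.

The original proof treats the two sides by different means. For the lower bound, it splits the entropy of the error into coordinates, poses a constrained maximum-entropy program, identifies the optimizer, and computes its entropy. For the upper bound at distortion $D<1$, it adds uniform noise of width $D/(M-1)$ to each free coordinate and bounds the output entropy by zero. This gives $\log((M-1)/D)$ nats per coordinate, which exceeds the stated bound whenever $M\geq3$. Rounding to the lattice of types does not repair the gap: by the covering radii of Reznik \cite{reznik}, it costs about $\log(e/(2D))$ nats per coordinate for $p=1$, large $M$, and small $D$, against the required $\log(1/D)$. We know of no earlier complete proof of the upper bound for $M\geq3$.

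In this paper, both sides come from Gibbs' inequality, which bounds a conditional entropy by the cross-entropy against any chosen density. For the lower bound, one choice of density replaces the entire maximum-entropy argument. This is the classical route to the Shannon lower bound \cite{shannon,berger,kostina}, and we claim no novelty for it. For the upper bound, we add noise that is uniform on a small copy of the probability simplex, so that every volume involved is a power of a scale factor. If $p\geq2$ or $M=2$, rescaling the noisy vector finishes the proof in a few lines; for $M=2$ this is the channel of \cite{nbc}. Otherwise we resample the source given the noisy vector.

Resampling is a known way to build a test channel. Zadik \cite[Lemma 2.4]{zadik}, for example, uses it with Gaussian noise and the data-processing inequality. Our addition is to keep the term that data processing discards. Two translates of a simplex overlap in a smaller simplex, so this term is easy to bound, and it pays for the distortion. The entropy calculation follows the pattern of conditionally independent trials in \cite{tao}, and the use of overlaps was suggested by the theory of magnitude and maximum diversity \cite{lm}.

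Section \ref{sect:problem} sets up the problem, and Section \ref{sect:main} states the bounds. Section \ref{sect:sample} applies them to learning, Section \ref{sect:cases} gives two examples, and Section \ref{sect:conclusion} concludes. The whole proof of the main theorem is in Appendix \ref{app:main}.

{\bf Notation:} Logarithms are natural, and $[a]^+=\max\{a,0\}$. Put $m=M-1\geq1$, and let $\Delta\subset\mathbb{R}^M$ be the set of probability vectors. For vectors with a fixed coordinate sum, volume and differential entropy refer to the first $m$ coordinates, so $\vol(a+s\Delta)=s^m\vol(\Delta)$. The coordinatewise maximum of $a$ and $b$ is $a\vee b$. When $h(A)$ is finite, $h(A|B)=h(A)-I(A;B)$.

\section{Problem Statement}\label{sect:problem}

A parameter $\theta$ is drawn from a prior. It determines a distribution $p(x,y|\theta)$ on data points $x\in\X$ and labels $y\in\{1,\dots,M\}$. The {\em regression function} is $W(y|x)=p(y|x,\theta)$, and we write $W_x=W(\cdot|x)\in\Delta$. A {\em reconstruction} is a family $\hat W=(\hat W_x)_{x\in\X}$ of random elements of $\Delta$, jointly distributed with $W$. Both families carry the product $\sigma$-field. For $1\leq p<\infty$, the error at $x$ is
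\begin{equation*}
  \varepsilon(x)=E\|W_x-\hat W_x\|_p^p .
\end{equation*}

\begin{definition}
For $\X'\subset\X$, the {\em $\X'$-Bayes risk} and its {\em rate-distortion function} are
\begin{equation*}
  \mathcal{L}_p^{\X'}=\sup_{x\in\X'}\varepsilon(x)^{1/p},
  \qquad
  R_p^{\X'}(D)=\inf_{\hat W:\ \mathcal{L}_p^{\X'}\leq D} I(W;\hat W).
\end{equation*}
\end{definition}

\section{Main Results}\label{sect:main}

For a nonempty finite $S\subset\X$, let $W(S)\in\mathbb{R}^{m|S|}$ list the values $W(y|x)$ with $x\in S$ and $y\leq m$, and define $\hat W(S)$ likewise. The following notions are from \cite{nbc}.

\begin{definition}\label{def:interpolation}
The set $S$ is an {\em interpolation set} if $h(W(S))$ is finite. It is {\em sufficient} if also $I(W(S);\hat W(S))=I(W;\hat W)$ for every reconstruction. The {\em interpolation dimension} $d_I$ is the least size of a sufficient interpolation set.
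\end{definition}

Like the proof in \cite{nbc}, ours uses the sufficiency of a set $S_0$ only through its consequence
\begin{equation}\label{eqn:sufficient}
  R_p^{\X'}(D)=\inf_{\hat W:\ \mathcal{L}_p^{\X'}\leq D} I(W(S_0);\hat W(S_0)).
\end{equation}

\subsection{Bounds for the Worst Test Point}

Let $D_0=1$ if $p\geq2$ or $M=2$, and $D_0=1/2$ otherwise. In all cases $D_0\geq1/(M-1)$. Let
\begin{equation*}
  C_p=\log\left(2\Gamma\left(1+\frac1p\right)\right)+\frac1p\log\frac{pe}{M-1}.
\end{equation*}

\begin{theorem}\label{thm:main}
Let $1\leq p<\infty$ and $D>0$. For every interpolation set $S\subset\X'$ with $|S|=d_*$,
\begin{equation}\label{eqn:lower}
  R_p^{\X'}(D)\geq\big[h(W(S))-d_*(M-1)(\log D+C_p)\big]^+ .
\end{equation}
If there is a sufficient interpolation set of size $d_I$, then
\begin{equation}\label{eqn:upper}
  R_p^{\X'}(D)\leq-d_I(M-1)\log\min\{D,D_0\}
  \leq-d_I(M-1)\log\min\left\{D,\frac1{M-1}\right\}.
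\end{equation}
\end{theorem}

Appendix \ref{app:main} contains the proof. The bound \eqref{eqn:lower} and the outer bound in \eqref{eqn:upper} are the conclusions of \cite[Theorem 2]{nbc}. That theorem also assumes that the sufficient set $S_0$ is {\em onto}, meaning that $(W_x)_{x\in S_0}$ takes every value in $\Delta^{S_0}$ as $\theta$ varies. We do not need this.

\subsection{Bounds for a Random Test Point}

The same proof applies to the averaged risk. Let $\X$ be countable, and draw the test point from a mass function $\mu$, independently of $(W,\hat W)$. Let $R_p(D)$ be the infimum of $I(W;\hat W)$ subject to $\sum_x\mu(x)\varepsilon(x)\leq D^p$.

\begin{corollary}\label{cor:average}
Let $(S_v)$ be disjoint interpolation sets of size $d_*$. Suppose that $\mu$ is constant on each, and that $\gamma=\sum_v\mu(S_v)>0$. Then
\begin{equation*}
  R_p(D)\geq\left[\sum_v\frac{\mu(S_v)}{\gamma}\,h(W(S_v))
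  -d_*(M-1)\left(\log\frac{D}{\gamma^{1/p}}+C_p\right)\right]^+ .
\end{equation*}
If there is a sufficient interpolation set of size $d_I$, then $R_p(D)$ also obeys \eqref{eqn:upper}.
\end{corollary}

This is proved in Appendix \ref{app:average}. In this setting it gives the companion result \cite[Theorem 4]{nbc}, with $\gamma$ improved to $\gamma^{1/p}$. We do not treat the averaged risk on uncountable alphabets.

\section{Sample Complexity Bounds}\label{sect:sample}

Suppose that a learning rule computes $\hat W$ from $n$ training samples $Z^n$. Then $W\to\theta\to Z^n\to\hat W$ is a Markov chain, so $I(Z^n;\theta)\geq I(W;\hat W)\geq R_p^{\X'}(D)$ for every $D>\mathcal{L}_p^{\X'}$. Solving \eqref{eqn:lower} for $D$ gives the conclusion of \cite{nbc} about learning: every rule satisfies
\begin{equation*}
  \mathcal{L}_p^{\X'}\geq\exp\left(\frac{h(W(S))-I(Z^n;\theta)}{d_*(M-1)}-C_p\right).
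\end{equation*}

\section{Case Studies}\label{sect:cases}

\subsection{Categorical Distribution}

Let $\X=\X'=\{0\}$, and let $W_0$ be uniform on $\Delta$. Then $d_I=1$ and $h(W_0)=-\log m!$. Since $m!\leq e\sqrt m\,(m/e)^m$, Theorem \ref{thm:main} gives
\begin{equation*}
  m\log\frac1{2D}-\log(e\sqrt m)\leq R_1^{\X}(D)\leq m\log\frac1D,
  \qquad 0<D\leq\frac12 .
\end{equation*}
For large $M$, the two sides differ by about one bit per class throughout this range.

\subsection{Recoverability Is Not Enough}

Sufficiency is a strong hypothesis. Required of every reconstruction, it forces $S_0=\X$, because $\hat W$ could be constant on $S_0$ and informative elsewhere. The identity \eqref{eqn:sufficient} is weaker, and holds for instance whenever $\X'\subset S_0$. In \cite{nbc}, sufficiency is also described informally as the ability to recover $W$ from $W(S_0)$. Under that reading the upper bound is false, although \eqref{eqn:lower} is unaffected.

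To see this, take $M=2$, $\X=\X'=\{0,\dots,6\}$, and $\theta$ uniform on $[0,1]$ with binary digits $\beta_1,\beta_2,\dots$. Put $W(1|0)=\theta$, and $W(1|j)=\beta_j$ for $1\leq j\leq6$. The set $\{0\}$ is an onto interpolation set that determines $W$, so the claim would be $R_1^{\X}(1/2)\leq\log2$. But $\mathcal{L}_1^{\X}\leq1/2$ implies $E|\beta_j-\hat W(1|j)|\leq1/4$. A guess of $\beta_j$ that equals $1$ with probability $\hat W(1|j)$ therefore errs with probability at most $1/4$. By Fano's inequality, $H(\beta_j|\hat W)$ is at most the binary entropy of $1/4$, which is less than $0.563$. Hence
\begin{equation*}
  I(W;\hat W)\geq I(\beta_1,\dots,\beta_6;\hat W)\geq6(\log2-0.563)>0.78>\log2 .
\end{equation*}

\section{Conclusion}\label{sect:conclusion}

Both rate-distortion bounds of \cite{nbc} follow from Gibbs' inequality. A density proportional to $\exp(-\|u/s\|_p^p)$ gives the lower bound, and uniform densities on simplices give the upper bound. The estimate behind the latter holds for an arbitrary random probability vector, so it may also be of use where learned posteriors are sent over rate-limited links.

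\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use four textbook properties of mutual information \cite{pw}: the chain rule, data processing, convexity in the channel, and the bound $I((A_i)_i;(B_i)_i)\leq\sum_iI(A_i;B_i)$ when finitely many inputs $A_i$ pass through independent channels. We begin with Gibbs' inequality.

\begin{lemma}\label{lem:gibbs}
Let $A$ and $B$ be random vectors with $h(A)$ finite. If $g\geq0$ satisfies $\int g(a|b)\,da\leq1$ for all $b$, and $\log g(A|B)$ is integrable, then
\begin{equation*}
  h(A|B)\leq-E\log g(A|B).
\end{equation*}
In particular, if $A$ lies in a set determined by $B$ of volume at most $v(B)$, with $\log v$ bounded, then $h(A|B)\leq E\log v(B)$.
\end{lemma}
\begin{IEEEproof}
We may assume $I(A;B)<\infty$. Then $A$ has a conditional density $f$, $h(A|B)=-E\log f(A|B)$, and $E\log(g/f)\leq E[g/f]-1\leq0$. For the last claim, let $g$ be the indicator of the set divided by $v$.
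\end{IEEEproof}

The next lemma is the upper bound at a single test point.

\begin{lemma}\label{lem:simplex}
Let $A$ be any random element of $\Delta$, and let
\begin{equation*}
  r(d)=\inf\{I(A;B):\ B\in\Delta,\ E\|A-B\|_p^p\leq d\}.
\end{equation*}
Then $r(D^p)\leq m\log(1/D)$ for $0<D\leq D_0$.
\end{lemma}
\begin{IEEEproof}
Let $V$ be uniform on $\Delta$ and independent of $A$.

\noindent{\bf Rescaling ($p\geq2$ or $M=2$):}
Take $B=(1-D)A+DV\in\Delta$. Given $A$, it is uniform on a translate of $D\Delta$, so Lemma \ref{lem:gibbs} gives
\begin{equation*}
  I(A;B)=h(B)-h(B|A)\leq\log\vol(\Delta)-\log\vol(D\Delta)=m\log(1/D).
\end{equation*}
Since $B-A=D(V-A)$, it remains to check that $E\|V-a\|_p^p\leq1$ for $a\in\Delta$. The coordinates of $V-a$ lie in $[-1,1]$, so this quantity is nonincreasing in $p$. At $p=2$, the moments $EV_y=\frac1M$ and $EV_y^2=\frac2{M(M+1)}$ show that it equals $\frac2{M+1}-\frac2M+\|a\|_2^2\leq1$. At $p=1$ with $M=2$, it equals $2\int_0^1|u-a_1|\,du=a_1^2+a_2^2\leq1$.

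\noindent{\bf Resampling ($p\leq2$ and $D\leq1/2$):}
Fix $t>0$ and put $C=A+tV\in(1+t)\Delta$. Let $B$ be a conditionally independent copy of $A$ given $C$, so that $(B,C)$ has the same law as $(A,C)$. Put $T=\frac12\|A-B\|_1$ and $v=\vol(t\Delta)$.

Almost surely $C\geq A\vee B$, and these two vectors have coordinate sums $1+t$ and $1+T$. Thus $T\leq t$, and $C$ lies in $(A\vee B)+(t-T)\Delta$, whose volume is $v(1-T/t)^m\leq ve^{-mT/t}$. Also $h(C|A)=h(C|B)=\log v$. The chain rule and Lemma \ref{lem:gibbs} now give
\begin{align*}
  I(A;B)&=I(A;C)-I(A;C|B)\\
  &=[h(C)-\log v]+[h(C|A,B)-\log v]\\
  &\leq m\log(1+1/t)-mE[T]/t .
\end{align*}
The positive and negative parts of $A-B$ each have $\ell_1$ norm $T$, so $\|A-B\|_p^p\leq2T^p\leq2t^{p-1}T$. Therefore
\begin{equation}\label{eqn:tradeoff}
  I(A;B)+\frac{m}{2t^p}E\|A-B\|_p^p\leq m\log(1+1/t).
\end{equation}

It remains to choose $t$. The function $r$ is nonincreasing, convex (mix two channels), and finite on $(0,\infty)$ (take $t$ small). It thus has a supporting line at $D^p$, of slope $-\lambda\leq0$, and every random $B'\in\Delta$ satisfies
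\begin{equation*}
  r(D^p)\leq I(A;B')+\lambda\big(E\|A-B'\|_p^p-D^p\big).
\end{equation*}
If $\lambda=0$, a constant $B'$ shows that $r(D^p)=0$. Otherwise choose $t$ with $m/(2t^p)=\lambda$, take $B'=B$, and put $u=D/t$. By \eqref{eqn:tradeoff},
\begin{equation*}
  r(D^p)\leq m\log(1/D)+m\big[\log(D+u)-u^p/2\big].
\end{equation*}
The bracket is at most zero, since $D\leq\frac12$ and $1\leq p\leq2$. Indeed, if $u\leq1$, then $\log(\frac12+u)\leq u-\frac12\leq\frac{u^2}2\leq\frac{u^p}2$. If $u\geq1$, then $\frac12+u\leq1+\frac u2+\frac{u^2}8\leq e^{u/2}\leq e^{u^p/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]

\noindent{\bf Lower bound:}
Put $k=d_*m$. For $s>0$, the function $g(a|b)=(2s\Gamma(1+1/p))^{-k}\exp(-\|a-b\|_p^p/s^p)$ is a probability density in $a\in\mathbb{R}^k$. By data processing, and Lemma \ref{lem:gibbs} with $A=W(S)$ and $B=\hat W(S)$,
\begin{equation}\label{eqn:linear}
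  I(W;\hat W)\geq h(W(S))-k\log\big(2s\Gamma(1+1/p)\big)-s^{-p}\sum_{x\in S}\varepsilon(x).
\end{equation}
If $\mathcal{L}_p^{\X'}\leq D$, the sum is at most $d_*D^p$. With $s=D(p/m)^{1/p}$, the right side is then at least $h(W(S))-k(\log D+C_p)$. Mutual information is nonnegative, so \eqref{eqn:lower} follows.

\noindent{\bf Upper bound:}
Since $R_p^{\X'}$ is nonincreasing, we may assume $D\leq D_0$. Fix $\eta>0$. For each $x\in\X$, Lemma \ref{lem:simplex} supplies a channel from $W_x$ to $\hat W_x$ with $\varepsilon(x)\leq D^p$ and $I(W_x;\hat W_x)\leq m\log(1/D)+\eta$. Run these channels independently. The resulting reconstruction has $\mathcal{L}_p^{\X'}\leq D$. For a sufficient set $S_0$ of size $d_I$, \eqref{eqn:sufficient} gives
\begin{equation*}
  R_p^{\X'}(D)\leq I(W(S_0);\hat W(S_0))\leq\sum_{x\in S_0}I(W_x;\hat W_x)\leq d_I\big(m\log(1/D)+\eta\big).
\end{equation*}
Let $\eta\to0$.
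\end{IEEEproof}

The proof also covers $p=\infty$, with $C_\infty=\log2$, when the constraint is that $\|W_x-\hat W_x\|_\infty\leq D$ almost surely for each $x\in\X'$. For the lower bound, take $g(\cdot|b)$ uniform on $b+[-D,D]^k$. For the upper bound, use the rescaling channel.

\section{Proof of Corollary \ref{cor:average}}\label{app:average}

Average \eqref{eqn:linear} over $S=S_v$ with weights $\mu(S_v)/\gamma$. Since $\mu(S_v)=d_*\mu(x)$ for $x\in S_v$, and the sets are disjoint, the sums of errors average to at most $(d_*/\gamma)\sum_x\mu(x)\varepsilon(x)\leq d_*D^p/\gamma$. Taking $s=D(p/(m\gamma))^{1/p}$ gives the lower bound. The upper bound follows from $R_p(D)\leq R_p^{\X}(D)$.

\end{document}
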